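# Nonlinear Stochastic Gradient Descent Without Smoothness: Divergence and Exact Rates Under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear SGD passes each stochastic gradient through a bounded map, such as sign, normalization or clipping. On smooth costs, symmetry of the noise makes all of these methods converge, even under very heavy tails. We ask what remains of this for convex costs that are not smooth. First, we show that every component-wise nonlinearity, under every symmetric noise density, diverges almost surely on some piecewise linear cost. Clipping and normalization avoid this *if and only if the noise is radially symmetric*. Second, we let the nonlinearity be tuned to the horizon $T$. For i.i.d. symmetric noise with a moment of order $\eta\in[0,2]$, the best worst-case rate over all component-wise and joint nonlinearities and all step-sizes is $\Theta(T^{-(2+\eta)/(6+\eta)})$. This is $T^{-3/7}$ with a first moment and $T^{-1/3}$ with no moment. Smooth clipping attains it, with high probability and dimension-free constants, whereas the exact rate of ordinary clipping is only $T^{-\eta/(2+\eta)}$. Third, if the noise law may depend on the iterate, the best rate drops to $\Theta(T^{-\eta/(2+\eta)})$ for $\eta>0$, and to $\Theta(1/\log T)$ for $\eta=0$.

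## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is accessed through a stream of noisy (sub)gradients, each used once and then discarded. When the noise is heavy-tailed, it is common to apply a bounded map $\Psi$ to each observation before taking a step. Armacki et al. (2023), building on Jakovetić et al. (2023), analyze a large class of such maps as a black box. For smooth costs and i.i.d. symmetric noise, they obtain polynomial high-probability rates from a first moment alone.

Their analysis rests on the *denoised nonlinearity* $\Phi(g)=\mathbb E\,\Psi(g+z)$. Symmetry of the noise $z$ makes the angle between $\Phi(g)$ and $g$ acute, and smoothness turns an acute angle into descent. Linear SGD needs no smoothness when $f$ is convex, which suggests the following question.

*Which pairs of nonlinearity and symmetric noise minimize every convex cost, and what is the best rate in this framework without smoothness?*

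Acute angles are no longer enough. Near a kink the iterates alternate between distant subgradients, so their net motion is an average of several values of $\Phi$. If $\Phi$ bends lines through the origin, this average can point uphill. We determine when such bending causes divergence, and how small it can be made at a given variance.

**Table 1.** Rates for convex costs with one sample per step. The noise has a moment of order $\eta$, and $\eta=0$ means no moment. "Best" is over all nonlinearities in Assumption 1.

| Work | Noise | Nonlinearity | Rate | $\eta=1$ | $\eta=0$ |
|---|---|---|---|---|---|
| Parletta et al. (2024), Liu (2025) | zero mean | hard clipping | $O(T^{-\frac{\eta-1}{\eta}})$ | none | none |
| He (2025), smooth composite costs | nearly symmetric | component-wise clipping | $O(T^{-\frac{\eta}{2+\eta}})$ | $T^{-1/3}$ | none |
| Theorems 2, 3 | symmetric, i.i.d. | hard clipping | $\Theta(T^{-\frac{\eta}{2+\eta}})$ | $T^{-1/3}$ | $1$ |
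| Theorems 2, 3 | symmetric, i.i.d. | best | $\Theta(T^{-\frac{2+\eta}{6+\eta}})$ | $T^{-3/7}$ | $T^{-1/3}$ |
| Theorem 4 | symmetric, state-dependent | best | $\Theta(T^{-\frac{\eta}{2+\eta}})$, $\eta>0$ | $T^{-1/3}$ | $1/\log T$ |

**Literature review.** The denoised nonlinearity goes back to Polyak and Tsypkin (1979), and Chen et al. (2020) exploit symmetry for clipping. The rates of Armacki et al. (2023) were sharpened by Armacki et al. (2024, 2025), and the last of these works also allows state-dependent noise and smoothed nonlinearities. These guarantees concern smooth costs.

For non-smooth convex costs and no symmetry, clipped SGD has rate $T^{-(\eta-1)/\eta}$ when $\eta>1$; see Parletta et al. (2024), Liu (2025) and their references. The closest upper bound to ours is by He (2025), who obtains the exponent $\eta/(2+\eta)$ for smooth composite problems under nearly symmetric noise. Our upper bound for hard clipping uses the same balance of bias and variance, and we do not claim that exponent as new. Medians and medoids of repeated queries recover light-tailed behaviour (Puchkin et al., 2024; Kornilov et al., 2024; Vuković and Jakovetić, 2026). These methods store samples and lie outside the framework.

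On the negative side, Karimireddy et al. (2019) show that sign descent can fail on a non-smooth convex cost, and Parshakova et al. (2026) show the same for signed momentum and Muon. Our piecewise linear costs are in the spirit of these examples. Koloskova et al. (2023) quantify the bias of clipping without symmetry. We know of no earlier characterization of the convergent pairs, and no earlier matching rate bounds for the framework on non-smooth costs.

**Contributions.**

- We prove a dichotomy for a fixed nonlinearity and noise. Either the method converges on every convex cost with a minimizer, or it drives some piecewise linear cost to $+\infty$. We identify which case holds for the standard nonlinearities (Theorem 1).
- We show that rounding the corner of the clipping map raises the exponent from $\eta/(2+\eta)$ to $(2+\eta)/(6+\eta)$ (Theorem 2).
- We prove that no nonlinearity in the framework does better, and that hard clipping cannot beat its smaller exponent (Theorem 3).
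- We find the exact rates for state-dependent noise, where the gain from rounding disappears (Theorem 4).

**Paper organization.** Section 2 describes the methods, Section 3 contains the theorems, and Section 4 applies them to examples. Section 5 lists what remains open. The lemmas are proved in the Appendix.

**Notation.** Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_d$ is the standard basis, and $\Psi_i$ is the $i$-th component of $\Psi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Framework

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x^\star$ and minimum $f^\star$. Let $g(x)\in\partial f(x)$ be a measurable choice of subgradients. From a deterministic $x^{(0)}$, nonlinear SGD iterates
$$x^{(t+1)}=x^{(t)}-\alpha_t\Psi\big(g^{(t)}+z^{(t)}\big),\qquad g^{(t)}=g(x^{(t)}),\tag{1}$$
with deterministic step-sizes $\alpha_t\ge0$.

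**Assumption 1.** The map $\Psi$ is bounded and has one of two forms.

1. *Component-wise:* $\Psi_i(y)=\mathcal N_1(y_i)$, where $\mathcal N_1$ is odd, non-decreasing and not identically zero.
2. *Joint:* $\Psi(y)=y\,\mathcal N_2(\|y\|)$ and $\Psi(0)=0$. On $(0,\infty)$, $\mathcal N_2$ is positive and non-increasing, and $a\mapsto a\mathcal N_2(a)$ is non-decreasing.

This class contains that of Armacki et al. (2023), including sign, component-wise clipping, quantization and normalization. Two joint maps with threshold $M>0$ play a special role.

- *Hard clipping:* $\Psi(y)=\min\{1,M/\|y\|\}\,y$.
- *Smooth clipping:* $\Psi(y)=M\chi(\|y\|/M)\,y/\|y\|$, where $\chi(a)=\int_0^a\theta$. Here $\theta$ is a fixed non-increasing $C^\infty$ function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

Both satisfy $\|\Psi(y)\|\le\min\{\|y\|,2M\}$ and equal the identity on the ball of radius $M$.

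## 3 Main Results

### 3.1 Preliminaries

**Assumption 2.** The vectors $z^{(t)}$ are i.i.d., with a density $p$ such that $p(z)=p(-z)$.

For the rates we also need a scale.

**Assumption 3.** For some $G,D>0$ and $\eta\in[0,2]$, the cost is $G$-Lipschitz, $\|x^{(0)}-x^\star\|\le D$, and
$$\mathbb E\big[(\|z\|/G)^\eta\,\mathbf 1\{\|z\|>G\}\big]\le 1/2.\tag{2}$$

**Remark 1.** For $\eta>0$, condition (2) follows from $\mathbb E\|z\|^\eta\le G^\eta/2$. For $\eta=0$ it says only that $G$ bounds a median of $\|z\|$, so every noise satisfies it for some $G$.

Write $\Phi(g)=\mathbb E\Psi(g+z)$, $\Phi^{(t)}=\Phi(g^{(t)})$ and $\Psi^{(t)}=\Psi(g^{(t)}+z^{(t)})$. Let $\mathbb E_t$ denote expectation given $z^{(0)},\dots,z^{(t-1)}$. Since $\Psi$ is odd, every symmetric noise law satisfies
$$\Phi(g)=\tfrac12\mathbb E\big[\Psi(z+g)-\Psi(z-g)\big].\tag{3}$$
In particular, $\Phi$ is odd. Under Assumption 2 it is also continuous, being the convolution of a bounded function with an integrable one.

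**Lemma 3.1.** Under Assumption 1, $\langle\Psi(y)-\Psi(y'),y-y'\rangle\ge0$ for all $y,y'$. If $\Psi$ is joint and $\|y\|,\|y'\|\ge r>0$, then $\|\Psi(y)-\Psi(y')\|\le\mathcal N_2(r)\|y-y'\|$ and
$$\langle\Psi(y)-\Psi(y'),y-y'\rangle\ge\big(\mathcal N_2(\|y\|)+\mathcal N_2(\|y'\|)\big)\big(\|y\|\|y'\|-\langle y,y'\rangle\big).\tag{4}$$

For $g\neq0$, the vectors $z\pm g$ are almost surely linearly independent under Assumption 2. Hence (3) and (4) give $\langle\Phi(g),g\rangle>0$ for joint maps.

### 3.2 Fixed Nonlinearities

Call the pair $(\Psi,p)$ *aligned* if $\Phi(g)$ is a positive multiple of $g$ for every $g\ne0$. Call the noise *radial* if its law is invariant under all orthogonal maps.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

1. If $(\Psi,p)$ is aligned, then for every convex cost with a minimizer, $x^{(t)}$ converges almost surely to a minimizer.
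2. Otherwise, there is a cost $f(x)=\max_{i\le m}\langle g_i,x\rangle$, depending only on $(\Psi,p)$ and with unique minimizer $0$, such that $f(x^{(t)})\to+\infty$ almost surely for Lebesgue-almost every $x^{(0)}$.
3. A component-wise map is never aligned. A joint map is aligned if the noise is radial. If $a\mathcal N_2(a)$ is constant for large $a$, as for normalization and both clippings, then it is aligned only if the noise is radial.

**Remark 2.** The divergence is not caused by heavy tails. It occurs for clipped SGD with any fixed threshold under any non-degenerate, non-isotropic Gaussian noise.

*Proof of Theorem 1.* **Convergence.** Write $\Phi(g)=\lambda(g)g$, where $\lambda$ is positive and continuous away from $0$, and set $\lambda(0)=1$. For every minimizer $x^\star$,
$$\mathbb E_t\|x^{(t+1)}-x^\star\|^2\le\|x^{(t)}-x^\star\|^2-2\alpha_t\lambda(g^{(t)})\big(f(x^{(t)})-f^\star\big)+\alpha_t^2\sup\|\Psi\|^2 .$$
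Apply Fact 1 to a countable dense set of minimizers. Almost surely, $\|x^{(t)}-x^\star\|$ converges for every minimizer, and $\sum_t\alpha_t\lambda(g^{(t)})(f(x^{(t)})-f^\star)<\infty$. In particular, the iterates and their subgradients are bounded.

Suppose that $f(x^{(t)})-f^\star\ge\delta>0$ for all large $t$. Then $\|g^{(t)}\|\ge\delta/\sup_s\|x^{(s)}-x^\star\|$, so $\lambda(g^{(t)})$ is eventually bounded away from zero. This contradicts $\sum_t\alpha_t=\infty$. So some cluster point is a minimizer, and the whole sequence converges to it.

**A criterion for divergence.** For $u\ne0$, consider the open set $U_u=\{g:\langle u,\Phi(g)\rangle>0\}$. Suppose it lies in no half-space $H_v=\{g:\langle v,g\rangle\ge0\}$ with $v\ne0$. Then $0$ is interior to the convex hull of finitely many $g_1,\dots,g_m\in U_u$. Hence $f(x)=\max_i\langle g_i,x\rangle$ is at least a positive multiple of $\|x\|$.

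Assume first that $g(x)$ is always one of the $g_i$, and put $\delta=\min_i\langle u,\Phi(g_i)\rangle>0$. Then
$$\langle u,x^{(t)}\rangle\le\langle u,x^{(0)}\rangle-\delta\sum_{s<t}\alpha_s+\sum_{s<t}\alpha_s\langle u,\Phi^{(s)}-\Psi^{(s)}\rangle .$$
The last sum is an $L^2$-bounded martingale. So $\langle u,x^{(t)}\rangle\to-\infty$ and $f(x^{(t)})\to\infty$ almost surely.

For fixed noise and fixed $t$, the vector $x^{(t)}-x^{(0)}$ lies in a finite set that does not depend on $x^{(0)}$. The kinks of $f$ form a null set. By Fubini's theorem, for almost every $x^{(0)}$ the run almost surely never meets a kink, and the choice of subgradients is then irrelevant.

**Component-wise maps meet the criterion.** Here $\Phi(g)=(\phi_1(g_1),\dots,\phi_d(g_d))$, where each $\phi_i$ is odd and non-decreasing, with a positive limit at $+\infty$. Choose $r>0$ with $\phi_1(r),\phi_2(r)>0$. Let $u=e_1+\kappa e_2$, where $0<\kappa\sup|\mathcal N_1|<\phi_1(r)$. Then $U_u\supset\{g:g_1\ge r\}$, so $U_u\subset H_v$ would force $H_v=H_{e_1}$. But the open set $U_u$ contains $re_2$, so it is not contained in $H_{e_1}$. The method therefore diverges on some cost, and by part 1 the pair is not aligned.

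**Non-aligned joint maps meet the criterion.** Since $\langle\Phi(g),g\rangle>0$ for $g\neq0$, there is a $g$ with $g$ and $\Phi(g)$ linearly independent. Choose $u$ with $\langle u,\Phi(g)\rangle>0>\langle u,g\rangle$. For every unit vector $e$, dominated convergence shows that $\Phi(re)$ tends to a positive multiple of $e$ as $r\to\infty$. So $U_u\subset H_v$ would imply $\langle v,e\rangle\ge0$ whenever $\langle u,e\rangle>0$, that is, $H_v=H_u$. This is impossible, as $g\in U_u\setminus H_u$.

**Radial noise.** If $\Psi$ is joint and the noise is radial, then $\Phi(Rg)=R\Phi(g)$ for all orthogonal $R$. Taking reflections that fix $g$ shows that the pair is aligned.

Conversely, let a joint pair be aligned. With $h(y)=\int_0^{\|y\|}a\mathcal N_2(a)\,da$, the map $\Phi$ is the gradient of $g\mapsto\mathbb E[h(g+z)-h(z)]$. By alignment, this function is constant on spheres centred at $0$. Thus $\Phi(Rg)=R\Phi(g)$, which gives $\Psi_1*(p-p\circ R)=0$.

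If $a\mathcal N_2(a)$ is eventually constant, then $\Psi_1$ is a positive multiple of $y_1/\|y\|$ plus a bounded function of compact support. By Fact 3, its Fourier transform is real-analytic on the connected set $\mathbb R^d\setminus\{0\}$ and unbounded near $0$. It therefore has full support. Fact 2 now gives $p=p\circ R$ almost everywhere, for every $R$. ∎

**Remark 3.** Strong convexity does not restore convergence. Add $\frac\mu2\|x\|^2$ to the cost in part 2, and use subgradients of the form $g_i+\mu x$. Near $0$ they satisfy $\langle u,\Phi(g_i+\mu x)\rangle\ge\delta/2$. By the same martingale argument, $x^{(t)}\to0$ has probability zero.

### 3.3 Tuned Nonlinearities: Upper Bounds

Theorem 1 forces the nonlinearity to depend on the target accuracy. The usual approach is to make $\Phi(g)$ close to $g$. It is enough, however, to make it close to $Jg$ for a fixed positive definite matrix $J$, which the algorithm does not need to know.

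Let $k=0$ for hard clipping and $k=2$ for smooth clipping, and define
$$\zeta_k=\frac{k+\eta}{2k+2+\eta},\qquad\text{so that}\qquad\zeta_0=\frac{\eta}{2+\eta},\quad\zeta_2=\frac{2+\eta}{6+\eta}.$$

**Lemma 3.2.** Let the noise be symmetric and satisfy (2) with $G=1$, and let $M\ge2$. There is a symmetric matrix $J$ with $\frac12I\preceq J\preceq I$ such that, for all $\|g\|\le1$,
$$\|\Phi(g)-Jg\|\le CM^{-k-\eta},\qquad\mathbb E\|\Psi(g+z)\|^2\le6M^{2-\eta}.$$
For hard clipping one can take $J=I$.

**Theorem 2.** Let Assumptions 2 and 3 hold. Fix $1\le\ell\le T$ and put $n=T/\ell$. Run (1) with hard or smooth clipping and
$$M=2Gn^{1/(2k+2+\eta)},\qquad\alpha_t\equiv\alpha=\frac{c_0Dn^{\zeta_k}}{GT},$$
where $c_0$ is a small absolute constant. Then $\bar x=\frac1T\sum_{t<T}x^{(t)}$ satisfies
$$f(\bar x)-f^\star\le CGD\,(\ell/T)^{\zeta_k},$$
both in expectation and with probability at least $1-e^{-\ell}$.

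**Remark 4.** Taking $\ell=\log(e/\beta)$ gives confidence $1-\beta$. The constants involve neither the dimension nor the size of the density near zero. The exponent $\zeta_2$ exceeds $\zeta_0$ for every $\eta<2$.

*Proof of Theorem 2.* By rescaling, let $G=D=1$. Put $\varepsilon=n^{-\zeta_k}$. The parameter choices give
$$M^{-k-\eta}\le\varepsilon,\qquad T\alpha\varepsilon=c_0,\qquad\ell T\alpha^2M^{2-\eta}\le4c_0^2,\qquad\ell\alpha M\le2c_0.\tag{5}$$
Let $V_t=\langle x^{(t)}-x^\star,J^{-1}(x^{(t)}-x^\star)\rangle$, so that $V_0\le2$ and $\|x^{(t)}-x^\star\|^2\le V_t$. Expanding $V_{t+1}$ and using Lemma 3.2 and convexity,
$$V_{t+1}+2\alpha\big(f(x^{(t)})-f^\star\big)\le V_t+C\alpha\varepsilon\sqrt{V_t}+X_t,\tag{6}$$
where
$$X_t=2\alpha\langle J^{-1}(x^{(t)}-x^\star),\Phi^{(t)}-\Psi^{(t)}\rangle+2\alpha^2\|\Psi^{(t)}\|^2 .$$

Suppose $t\le T$ and $\mathbb EV_s\le4$ for all $s<t$. Summing (6) and using (5) gives
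$$\mathbb EV_t+2\alpha\sum_{s<t}\mathbb E\big[f(x^{(s)})-f^\star\big]\le2+Cc_0\le4$$
for small $c_0$. By induction this holds at $t=T$. Jensen's inequality then gives $\mathbb Ef(\bar x)-f^\star\le2/(\alpha T)=2\varepsilon/c_0$.

For the tail bound we localize the iterates, as is customary for clipped methods (Gorbunov et al., 2020). Let $\tau=\inf\{t:V_t>4\}$ and $Y_t=\ell X_t\mathbf 1\{t<\tau\}$. By Lemma 3.2 and (5),
$$|Y_t|\le Cc_0\le1,\qquad\mathbb E_tY_t\le Cc_0^2/T,\qquad\mathbb E_tY_t^2\le C\ell^2\alpha^2M^{2-\eta}\le Cc_0^2\ell/T .$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E\exp(\sum_{t<T}Y_t)\le\exp(Cc_0^2\ell)$. By Markov's inequality, $\sum_{t<\tau\wedge T}X_t\le1+Cc_0^2$ with probability at least $1-e^{-\ell}$. On this event, (6) gives
$$V_{\tau\wedge T}+2\alpha\sum_{t<\tau\wedge T}\big(f(x^{(t)})-f^\star\big)\le3+Cc_0\le4 .$$
Hence $\tau>T$ and $f(\bar x)-f^\star\le2\varepsilon/c_0$. ∎

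### 3.4 Tuned Nonlinearities: Lower Bounds

A *method* consists of a map $\Psi$ satisfying Assumption 1, step-sizes, and an output $\hat x$ that is a deterministic convex combination of $x^{(0)},\dots,x^{(T)}$. All of these may depend on $T,G,D,\eta$ and $d$. An *instance* consists of a cost, a choice of subgradients and a noise law satisfying Assumptions 2 and 3. Call it *regular* if the noise has an everywhere positive density and finite moments of all orders. Such noise satisfies the assumption of Armacki et al. (2023).

**Theorem 3.** For all $d\ge2$, $T\ge1$ and $\eta\in[0,2]$, every method has a regular instance on which
$$\mathbb Ef(\hat x)-f^\star\ge cGD\,T^{-(2+\eta)/(6+\eta)}.$$
If $\Psi$ is hard clipping, with any threshold, the right-hand side can be replaced by $cGD\,T^{-\eta/(2+\eta)}$.

**Remark 5.** The proof uses only that
$$\hat x=x^{(0)}-\sum_{t<T}\gamma_t\Psi(g^{(t)}+z^{(t)})\tag{7}$$
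with deterministic $\gamma_t\ge0$, and that each query point is determined by the past. So it also covers momentum applied after the nonlinearity.

By translating and rescaling, we take $x^{(0)}=0$, $D=1$ and $G=10$. Call a method *$\varepsilon$-accurate* if its expected gap is below $\varepsilon$ on every regular instance.

Identify $\mathbb R^2$ with the span of $e_1,e_2$, which $\Psi$ maps into itself, and let $B=\{g\in\mathbb R^2:\|g\|\le3\}$. A *test law with constant $\Lambda>0$* is a symmetric, compactly supported law $Q$ on $\mathbb R^2$ such that:

- $\mathbb E_Q[(\|z\|/10)^\eta\mathbf 1\{\|z\|\ge10\}]<1/2$;
- for each $g\in B$, the functions $\Psi_1,\Psi_2$ on $\mathbb R^d$ are continuous at $g+z$ for $Q$-almost every $z$;
- the map $\Phi_Q(g)=\mathbb E_Q\Psi(g+z)$ is $\Lambda$-Lipschitz on $B$.

The first lemma says that an accurate method keeps lines through the origin nearly straight. The second says that it cannot take large values too often.

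**Lemma 3.3.** Let a method be $\varepsilon$-accurate with $\varepsilon\le1/10$, and let $Q$ be a test law with constant $\Lambda$. Then, for all $g\in\mathbb R^2$ with $\|g\|\le\sqrt2$,
$$\big|\det[\Phi_Q(g),\Phi_Q(2g)]\big|\le5\Lambda^2\varepsilon .$$

**Lemma 3.4.** In the same setting, suppose $Q\{z:\Psi_1(z-e_1)>m\}\ge q$ for some $m,q>0$. Then $mq\le C\Lambda\varepsilon\sqrt{1+Tq}$.

Straightness will yield an approximate recurrence whose coefficient we do not control. The following inequality of Landau–Kolmogorov type is uniform in that coefficient.

**Lemma 3.5.** Let $N\ge2$ be an integer and $\kappa\in\mathbb R$. Let the reals $(\Delta_j)_{|j|\le N}$ satisfy $\Delta_j\ge0$ for $j\ge0$, and $|\Delta_{j+1}+\Delta_{j-1}-\kappa\Delta_j|\le h$ for $|j|<N$. Then
$$\Delta_0\le\frac3N\sum_{|j|\le N}|\Delta_j|+hN^2 .$$

*Proof of Theorem 3.* It suffices to bound $\varepsilon$ from below for every $\varepsilon$-accurate method. We may assume that $\varepsilon$ is below a small absolute constant. We may also multiply $\Psi$ by a positive constant, since the step-sizes can absorb it.

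Put $R=\varepsilon^{-1/(2+\eta)}$. For each family of maps we will find $N\in[cR,R]$ such that
$$N^{1-\eta}\le C\varepsilon\sqrt{1+TN^{-\eta}}.\tag{8}$$
This proves the first claim. Indeed, $\varepsilon\le N^{-2-\eta}$, so (8) gives $N^6\le C(1+TN^{-\eta})$. Hence $N\le CT^{1/(6+\eta)}$, and $\varepsilon\ge cN^{-2-\eta}\ge cT^{-\zeta_2}$.

**Step 1: component-wise maps.** Define
$$F(y)=\tfrac12\int_{-1}^1\mathcal N_1(y+s)\,ds,\qquad\Delta_j=\tfrac12\big(F(j+1)-F(j-1)\big),\quad j\in\mathbb Z .$$
The sequence $\Delta_j$ is even, non-negative, summable and not identically zero. Scale $\Psi$ so that $\max_j(1+|j|)^{-\eta}\Delta_j=1$, and let $i\ge0$ attain this maximum.

Put $q_j=\frac18(1+|j|)^{-\eta}$. Let $\nu_j$ be the law of $U+j\xi$, where $U$ is uniform on $[-1,1]$, and $\xi$ is independent, equal to $\pm1$ with probability $q_j/2$ each and to $0$ otherwise. The corresponding denoised function is
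$$\phi_j(s)=(1-q_j)F(s)+\tfrac{q_j}2\big(F(j+s)-F(j-s)\big).$$
For almost every $|s|\le3$, monotonicity of $\mathcal N_1$ gives
$$0\le F'(j+s)\le\tfrac12\big(F(j+5)-F(j-5)\big)=\sum_{l=-2}^2\Delta_{j+2l}\le C(1+|j|)^\eta .$$
So every $\phi_j$ is $C$-Lipschitz on $[-3,3]$.

Each product $\nu_j\otimes\nu_{j'}$ is therefore a test law with an absolute constant. The continuity condition holds because $\mathcal N_1$ has countably many jumps. For the tail condition, $\|z\|\ge10$ forces $\xi\neq0$ in the coordinate of larger modulus, so the expectation is at most $q_j(1+|j|)^\eta+q_{j'}(1+|j'|)^\eta=1/4$.

We have $\phi_j(1)=(1-q_j)\Delta_0+q_j\Delta_j$, so $\phi_i(1)\ge1/8$. Put $\kappa=\phi_i(2)/\phi_i(1)$ and $r_j=\Delta_{j+1}+\Delta_{j-1}-\kappa\Delta_j$. Lemma 3.3, with $Q=\nu_j\otimes\nu_i$ and $g=(1,1)$, gives
$$|(1-q_j)r_0+q_jr_j|=|\phi_j(2)-\kappa\phi_j(1)|\le C\varepsilon .$$
The case $j=0$ gives $|r_0|\le C\varepsilon$. It follows that $|r_j|\le C\varepsilon(1+|j|)^\eta$ for all $j$.

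Let $N=\lfloor c_1R\rfloor\geq2$, with $c_1$ a small absolute constant, and apply Lemma 3.5 centred at $i$. By telescoping, $\sum_{|l|\le N}\Delta_{i+l}\le2\mathcal N_1(i+N+2)$. Also $1+i+N\le(1+i)(1+N)$. Therefore
$$(1+i)^\eta=\Delta_i\le\frac6N\mathcal N_1(i+N+2)+C\varepsilon N^{2+\eta}(1+i)^\eta .$$
Since $\varepsilon N^{2+\eta}\le c_1^2$, a small enough $c_1$ gives $\mathcal N_1(i+N+2)>m:=N(1+i)^\eta/12$.

Under $\nu_{i+N+4}\otimes\nu_0$, we then have $\Psi_1(z-e_1)>m$ whenever $\xi=1$ in the first coordinate. This has probability at least $q:=c(1+i)^{-\eta}N^{-\eta}$. As $mq\ge cN^{1-\eta}$ and $q\le N^{-\eta}$, Lemma 3.4 gives (8).

**Step 2: joint maps.** Write $w=\mathcal N_2$ and scale so that $w(1)=1$. Then $1/a\le w(a)\le1$ for $a\ge1$. Let $\nu$ be uniform on the circle of radius $4$. For $y\in\mathbb R^2$ with $\|y\|\ge4$, and $0\le q\le\frac14\|y\|^{-\eta}$, put
$$Q_{y,q}=(1-q)\nu+\tfrac q2(\delta_y+\delta_{-y}).$$
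By Lemma 3.1, this is a test law with constant $1$. Lemma 3.4, with $y=(N+1)e_1$ and the largest allowed $q$, shows that
$$\text{(8) holds for every real }N\ge4\text{ with }w(N)>1/8.\tag{9}$$
It remains to show that $w$ decays slowly.

By reflection symmetry, $\Phi_\nu(se_1)=\rho_se_1$ for some reals $\rho_s$. On the circle, $\langle z+e_1,z-e_1\rangle=15$ and $\|z+e_1\|\|z-e_1\|=\sqrt{225+4z_2^2}\ge15+z_2^2/8$. Since $\mathbb E_\nu z_2^2=8$ and $w(5)\ge1/5$, (3) and (4) give $\rho_1\ge1/10$. Put $\kappa=\rho_2/\rho_1$.

Fix a real $b\ge4$, and for $j\in\mathbb Z$ define
$$w_j=w\big(\sqrt{j^2+b^2}\big),\qquad\Delta_j=\tfrac b2(w_{j-1}-w_{j+1}),\qquad r_j=\Delta_{j+1}+\Delta_{j-1}-\kappa\Delta_j .$$
Take $y=(j,b)$ and $Q=Q_{y,q}$. The second coordinates of $\Phi_Q(e_1)$ and $\Phi_Q(2e_1)$ are $-q\Delta_j$ and $-q(\Delta_{j+1}+\Delta_{j-1})$. Their first coordinates are affine in $q$, with values $\rho_1$ and $\rho_2$ at $q=0$. So $P(q)=\det[\Phi_Q(e_1),\Phi_Q(2e_1)]$ equals $-\rho_1r_jq$ plus a multiple of $q^2$, and
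$$4P(q/2)-P(q)=-\rho_1r_jq .$$
Apply Lemma 3.3 to both terms, with $q=\frac14\|y\|^{-\eta}$. This gives
$$|r_j|\le C\varepsilon(|j|+b)^\eta .\tag{10}$$

Now let $b\le R$ be an integer, and put $L=\lceil\sqrt{bR}\rceil\ge b$. The sequence $\Delta_j$ is odd and is non-negative for $j\ge0$, and telescoping gives $\sum_{j\in\mathbb Z}|\Delta_j|\le2b$. For $1\le j\le2b$, Lemma 3.5 centred at $j$, with window $L$, gives
$$\Delta_j\le6b/L+C\varepsilon L^{2+\eta}\le C\sqrt{b/R}.$$
On the other hand,
$$\sum_{j=1}^{2b}\Delta_j=\tfrac b2(w_0+w_1-w_{2b}-w_{2b+1})\ge\tfrac b2\big(w(b)-w(2b)\big).\tag{11}$$
Thus $w(b)-w(2b)\le C\sqrt{b/R}$.

Let $N$ be the largest power of two not exceeding $c_2R$, with $c_2$ a small absolute constant. As $\varepsilon$ is small, $N\ge64$. Summing over $b=4,8,\dots,N/2$ gives $w(N)\ge w(4)-C\sqrt{c_2}>1/8$. By (9), inequality (8) holds.

**Step 3: hard clipping.** After scaling, $w(a)=\min\{1,\max\{M,1\}/a\}$ for $a\ge1$. Step 2 gave $w(64)>1/8$, so $M>8$.

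Put $l=\lfloor M/2\rfloor$ and $b=\sqrt{M^2-l^2}$. Then $w_j=1$ for $|j|\le l$, so $\Delta_{l-2}=\Delta_{l-1}=0$ and
$$r_{l-1}=\Delta_l=\frac b2\left(1-\frac M{\sqrt{M^2+2l+1}}\right)\ge c .$$
By (10), $\varepsilon\ge cM^{-\eta}$.

Now take $N=4T^{1/(2+\eta)}$. If $M\le N$, the last bound gives $\varepsilon\ge cN^{-\eta}$. If $M>N$, then $w(N)=1$, and (9) gives $N^{1-\eta}\le C\varepsilon N$. In both cases $\varepsilon\ge cT^{-\zeta_0}$. ∎

### 3.5 State-dependent Noise

The matrix $J$ of Lemma 3.2 depends on the noise law, so the gain from smooth clipping uses the fact that this law never changes. Following Armacki et al. (2025), suppose now that, given the past, $z^{(t)}$ has a symmetric density that may depend on $x^{(t)}$. We require (2) for each of these densities.

**Theorem 4.** Under state-dependent noise, the infimum over all methods of the worst-case expected gap is of order
$$GD\,T^{-\eta/(2+\eta)}\quad\text{if }\eta\in(0,2],\qquad\qquad GD/\log(eT)\quad\text{if }\eta=0,$$
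up to constants depending only on $\eta$.

**Remark 6.** For $\eta=0$, Theorem 3 shows that hard clipping has no vanishing worst-case guarantee. The optimal map below instead shrinks its input by a factor that decreases linearly in the logarithm of the norm.

*Proof of Theorem 4.* **Upper bound.** Let $G=D=1$. For $\eta>0$, use hard clipping. Lemma 3.2 gives $J=I$ for every law, so the proof of Theorem 2 applies unchanged.

For $\eta=0$, we may assume $T\ge e^4$, since otherwise we can output $x^{(0)}$. Put $\varepsilon=4/\log T$ and $M=2e^{1/\varepsilon-1}$, and define
$$\mathcal N_2(a)=\begin{cases}1,&a\le2,\\1-\varepsilon\log(a/2),&2\le a\le M,\\\varepsilon M/a,&a\ge M.\end{cases}$$
This map satisfies Assumption 1, with $\|\Psi\|\le\varepsilon T^{1/4}$ and $|a\mathcal N_2'(a)|\le\varepsilon$ wherever the derivative exists. Integrate the derivative of $s\mapsto\Psi(z+sg)$ in (3). For every admissible law and $\|g\|\le1$, this gives
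$$\|\Phi(g)-\lambda g\|\le\varepsilon,\qquad\text{where }\lambda=\tfrac12\mathbb E\int_{-1}^1\mathcal N_2(\|z+sg\|)\,ds\ge\tfrac12 .$$
So (6) holds with $J=I$ and with $\alpha$ in place of $2\alpha$ on the left. For $\alpha=c_0/(T\varepsilon)$ we have $T\alpha^2\sup\|\Psi\|^2\le c_0^2$. The induction following (6) then gives $\mathbb Ef(\bar x)-f^\star\le4\varepsilon/c_0$.

**Lower bound.** Use the units and notation of Section 3.4. Let the expected gap be below a small $\varepsilon$ on all state-dependent instances. The proof of Lemma 3.3 then also shows that, for test laws $Q,Q'$ with constant $\Lambda$ and $\|g\|\le\sqrt2$,
$$\big|\det[\Phi_Q(g),\Phi_{Q'}(g)]\big|\le5\Lambda^2\varepsilon .\tag{12}$$

Let $N$ be the smallest power of two with $N\ge8T^{1/(2+\eta)}$, and put $\Sigma=\sum_{l=0}^{\log_2N}2^{l\eta}\geq N^\eta$. It suffices to prove $\varepsilon\ge c/\Sigma$. We may therefore assume that $\varepsilon\Sigma$ is below a small absolute constant.

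For a component-wise map, apply (12) to $\nu_j\otimes\nu_i$ and $\nu_0\otimes\nu_i$, with $g=(1,1)$. This gives $|\Delta_j-\Delta_0|\le C\varepsilon(1+|j|)^\eta$. Taking $j=i$ shows $\Delta_0\ge1/2$, and then $\Delta_j\ge1/4$ for $|j|\le N$. Hence $\mathcal N_1(N+2)>N/4$, and Lemma 3.4 with $\nu_{N+4}\otimes\nu_0$ gives (8).

For a joint map, apply (12) to $Q_{(j,b),q}$, with the largest allowed $q$, and to $\nu$, with $g=e_1$. This gives $|\Delta_j|\le C\varepsilon(|j|+b)^\eta$. By (11), $w(b)-w(2b)\le C\varepsilon b^\eta$. So $w(N)\ge1/4-C\varepsilon\Sigma>1/8$, and (9) gives (8).

Since $T\le N^{2+\eta}$, inequality (8) yields $\varepsilon\ge cN^{-\eta}\ge c/\Sigma$. ∎

## 4 Analytical Study

**The choice of nonlinearity.** Armacki et al. (2023) find that component-wise maps can be preferable to joint clipping for the noise $p(z)\propto\prod_i(1+|z_i|)^{-a}$, $a>2$. This noise is not radial. By Theorem 1, each of their five example nonlinearities diverges under it on some piecewise linear cost. For their radial example the two families separate completely: every joint map converges on all convex costs with a minimizer, and no component-wise map does.

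**The price of storing no samples.** Take $\eta=1$, the moment order assumed in their work. Hard clipping has exact rate $T^{-1/3}$, and the framework as a whole has exact rate $T^{-3/7}$.

For comparison, here is a simple version of the median and medoid estimators cited in Section 1. Query each point three times, and use the midpoint of the two closest answers. Its error is symmetric and has norm at most twice the second largest of the three noise norms. The square of that second largest norm is at most $\sum_{i<j}\|z^{(i)}\|\|z^{(j)}\|$, which has mean $O(G^2)$. The estimator is thus unbiased with variance $O(G^2)$, and linear SGD applied to it has rate $GD\,T^{-1/2}$. By Theorem 3, no method in the framework closes this polynomial gap.

## 5 Conclusion

Without smoothness, nonlinear SGD is governed by how far the denoised nonlinearity bends lines through the origin. This gives a criterion for convergence with a fixed map, and exact rates with a tuned one, for both i.i.d. and state-dependent symmetric noise. Our lower bounds concern the two families in Assumption 1, with the map held fixed during a run. We leave open whether other maps, or maps that vary with time, can do better. We have also not treated constrained problems or rates for strongly convex costs.

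## Appendix A: Useful Facts

**Fact 1** (Robbins and Siegmund, 1971). Let $V_t,W_t\ge0$ be adapted, with $\mathbb E_tV_{t+1}\le V_t-W_t+b_t$ for a summable deterministic sequence $b_t\ge0$. Then, almost surely, $V_t$ converges and $\sum_tW_t<\infty$.

**Fact 2** (Rudin, 1991, Theorem 9.3). If $\psi\in L^\infty(\mathbb R^d)$, $h\in L^1(\mathbb R^d)$ and $\psi*h=0$, then $\hat h$ vanishes on the support of the tempered distribution $\hat\psi$.

**Fact 3** (the Riesz transform; Stein, 1970, Chapter III). Away from the origin, the Fourier transform of $y_1/\|y\|$ is a non-zero constant multiple of $\omega_1/\|\omega\|^{d+1}$.

**Fact 4** (Khintchine's inequality). Independent, symmetric, integrable random variables $A_t$ satisfy $\mathbb E|\sum_tA_t|\ge c\,\mathbb E(\sum_tA_t^2)^{1/2}$.

## Appendix B: Missing Proofs

*Proof of Lemma 3.1.* Monotonicity is clear for component-wise maps, and for joint maps when $y$ or $y'$ is zero. Otherwise put $a=\|y\|$, $a'=\|y'\|$, $w=\mathcal N_2(a)$, $w'=\mathcal N_2(a')$ and $s=aa'-\langle y,y'\rangle\ge0$. Direct expansion gives
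$$\langle\Psi(y)-\Psi(y'),y-y'\rangle=(aw-a'w')(a-a')+(w+w')s .$$
The first term is non-negative, which proves (4). Similarly,
$$\|\Psi(y)-\Psi(y')\|^2=(aw-a'w')^2+2ww's,\qquad\|y-y'\|^2=(a-a')^2+2s .$$
For $a\ge a'$ we have $0\le aw-a'w'\le w'(a-a')$. Since $w,w'\le\mathcal N_2(r)$, the Lipschitz bound follows. ∎

*Proof of Lemma 3.2.* If $\|z\|\le1$, then $\|\Psi(g+z)\|^2\le4$. Otherwise it is at most $4\|z\|^\eta M^{2-\eta}$. Together with (2), this gives the second moment bound.

Condition (2) also gives $\mathbb P(\|z\|>M/2)\le2M^{-\eta}$. Let $S(z)=\frac12[\Psi(z+g)-\Psi(z-g)]$, so that $\Phi(g)=\mathbb ES(z)$. If $\|z\|\le M/2$, then $S(z)=g$. Hard clipping is $1$-Lipschitz, so $\|S(z)-g\|\le2$ for all $z$. This proves the claim for $k=0$, with $J=I$.

For smooth clipping, let $J=\mathbb E\nabla\Psi(z)$. The Jacobian is symmetric, with eigenvalues $\theta(a)$ and $\chi(a)/a$, where $a=\|z\|/M$. These lie in $[0,1]$ and equal $1$ when $\|z\|\le M$, an event of probability at least $1/2$. Hence $\frac12I\preceq J\preceq I$.

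On a two-dimensional subspace containing $z$ and $g$, we have $\Psi(y)=M\tilde\Psi(y/M)$. Here $\tilde\Psi$ is one fixed smooth map of $\mathbb R^2$, homogeneous of degree zero outside a disc. So the third derivative of $s\mapsto\Psi(z+sg)$ has norm at most $CM^{-2}$, whatever the dimension. The even terms of the Taylor expansion cancel in $S(z)$, so
$$\|S(z)-\nabla\Psi(z)g\|\le CM^{-2}\,\mathbf 1\{\|z\|>M/2\}.$$
Taking expectations completes the proof. ∎

In the next two proofs, $Q_\delta$ is the law of $z+\delta Z$, where $z\sim Q$ and $Z$ is an independent standard Gaussian vector in $\mathbb R^d$. It has a positive symmetric density and all moments. By the first property of test laws and the reverse Fatou lemma, it satisfies (2) for small $\delta$. By the second property, the first two coordinates of $\Phi_{Q_\delta}(g)$ tend to $\Phi_Q(g)$ as $\delta\to0$, for each $g\in B$.

*Proof of Lemma 3.3.* Let $v=\Phi_Q(2g)$ and $v'=\Phi_Q(-g)$. Suppose that the segment $[v,v']$ is at distance more than $\Lambda\varepsilon$ from $0$. Let $u$ be the unit vector pointing to its nearest point, so that $\langle u,v\rangle$ and $\langle u,v'\rangle$ exceed $\Lambda\varepsilon$. Put
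$$g_+=2g-\varepsilon u,\qquad g_-=-g-\varepsilon u .$$
Both lie in $B$, and the Lipschitz property gives $\langle u,\Phi_Q(g_\pm)\rangle>0$. The same holds for the noise $Q_\delta$ when $\delta$ is small. Use this noise with the cost
$$f(x)=\max\{0,\ \langle g_+,x-u\rangle,\ \langle g_-,x-u\rangle\},$$
and with subgradients chosen in $\{0,g_+,g_-\}$. This is a regular instance, with $x^\star=u$ and $f^\star=0$.

Since $\Phi(0)=0$, (7) gives $\mathbb E\langle u,\hat x\rangle\le0$. Since $\frac13g_++\frac23g_-=-\varepsilon u$, we also have $f(x)\ge\varepsilon(1-\langle u,x\rangle)$. Thus $\mathbb Ef(\hat x)\ge\varepsilon$, a contradiction.

So the segment passes within $\Lambda\varepsilon$ of the origin, and
$$|\det[v,v']|\le\Lambda\varepsilon\|v-v'\|\le3\sqrt2\,\Lambda^2\varepsilon .$$
As $\Phi_Q$ is odd, the lemma follows.

To obtain (12), take instead $v=\Phi_Q(g)$, $v'=\Phi_{Q'}(-g)$ and $g_\pm=\pm g-\varepsilon u$. Use the noise $Q_\delta$ at points where the chosen subgradient is $g_+$, and $Q'_\delta$ elsewhere. Now $\frac12(g_++g_-)=-\varepsilon u$ and $\|v-v'\|\le2\sqrt2\Lambda$, and the rest of the argument is the same. ∎

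*Proof of Lemma 3.4.* Put $s=2\varepsilon$. Use the noise $Q_\delta$, with $\delta$ so small that $\Phi_1(se_1)\le2\Lambda s$ and $\mathbb P(\Psi_1(z-e_1)>m)\ge q/2$. Take $f(x)=s|x_1-1|$, with subgradients $g^{(t)}=\sigma_tse_1$, where $\sigma_t\in\{-1,1\}$. Define
$$A_t=\tfrac12\big[\Psi_1(z^{(t)}+se_1)+\Psi_1(z^{(t)}-se_1)\big],\qquad B_t=\tfrac12\big[\Psi_1(z^{(t)}+se_1)-\Psi_1(z^{(t)}-se_1)\big].$$
The $A_t$ are i.i.d. and symmetric. By Lemma 3.1, $B_t\ge0$ and $A_t\ge\Psi_1(z^{(t)}-e_1)$. By (3), $\mathbb EB_t\le4\Lambda\varepsilon$. By (7),
$$\hat x_1=-\sum_t\gamma_tA_t-\sum_t\gamma_t\sigma_tB_t .$$

Let $\Gamma=\sum_t\gamma_t$ and $W=\mathbb E\sum_t\gamma_tB_t\le4\Lambda\varepsilon\Gamma$. Accuracy means $\mathbb E|\hat x_1-1|<1/2$. Hence $1/2<\mathbb E\hat x_1\le W$, so $\Gamma>0$, and
$$\mathbb E\Big|\sum_t\gamma_tA_t\Big|\le\tfrac32+W\le4W\le16\Lambda\varepsilon\Gamma .$$
The left side is convex in $(\gamma_t)$ and invariant under cyclic shifts. Averaging over the shifts gives $\mathbb E|\sum_tA_t|\le16\Lambda\varepsilon T$.

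Let $K$ be the number of $t<T$ with $A_t>m$. It is binomial, with $\mathbb EK\ge Tq/2$. Fact 4 and Hölder's inequality give
$$\mathbb E\Big|\sum_tA_t\Big|\ge cm\,\mathbb E\sqrt K\ge cm\frac{(\mathbb EK)^{3/2}}{(\mathbb EK^2)^{1/2}}\ge\frac{cm\,\mathbb EK}{\sqrt{1+\mathbb EK}}\ge\frac{cmTq}{\sqrt{1+Tq}} .$$
Comparing the two bounds proves the lemma. ∎

*Proof of Lemma 3.5.* Suppose first that $\kappa\le2\cos(\pi/N)$, and put $s_j=\sin(\pi j/N)$. Summation by parts gives
$$hN\ge\sum_{j=1}^{N-1}s_j(\Delta_{j+1}+\Delta_{j-1}-\kappa\Delta_j)=s_1(\Delta_0+\Delta_N)+\big(2\cos\tfrac\pi N-\kappa\big)\sum_{j=1}^{N-1}s_j\Delta_j\ge\frac{2\Delta_0}N .$$
So $\Delta_0\le hN^2/2$.

Otherwise, $\kappa\ge2-10/N^2$. By the triangle inequality, $a_j=|\Delta_j|$ satisfies
$$a_{j+1}+a_{j-1}-2a_j\ge-10a_j/N^2-h,\qquad|j|<N .$$
Multiply by $(N-|j|)^2$ and sum. The left side becomes
$$(2-4N)a_0+2\sum_{0<|j|<N}a_j+a_N+a_{-N}\le-4Na_0+2\sum_{|j|\le N}a_j .$$
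The right side is at least $-10\sum_{|j|\le N}a_j-hN^3$. Hence $4Na_0\le12\sum_{|j|\le N}a_j+hN^3$, which proves the claim. ∎
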